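\documentclass[a4paper, 10pt]{amsart}

\usepackage[utf8]{inputenc}
\usepackage{enumerate}
\usepackage{amsthm,amsmath,amssymb}
\usepackage{hyperref}

\newtheorem{thm}{Theorem}[section]
\newtheorem{lemma}[thm]{Lemma}
\theoremstyle{definition}
\newtheorem{mydef}{Definition}
\numberwithin{equation}{section}

\newcommand{\R}{\mathbb{R}}
\newcommand{\C}{\mathbb{C}}
\newcommand{\Ex}{\mathbb{E}}
\newcommand{\En}{\mathcal{E}}
\newcommand{\PP}{\mathbf{P}}
\newcommand{\Rdn}{(\R^d)^N}
\newcommand{\one}{\mathbf{1}}
\newcommand{\de}{\,\mathrm{d}}
\newcommand{\eps}{\varepsilon}
\newcommand{\al}{\alpha}

\title{Smoothing transport plans with prescribed pair marginals}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
Let $\mu$ be a probability on $\Rdn$ whose two-body marginals $P_{ij}$ have $p$-th roots in $W^{1,p}$, $1<p<\infty$, and let $\rho_i$ be its one-body marginals. We approximate $\mu$ by Sobolev regular plans whose two-body marginals are exactly $(1-t)P_{ij}+t\rho_i\otimes\rho_j$ and whose energy is at most $e^{C/t}$ times that of the $P_{ij}$. In general one cannot take $t=0$, and for $N\geq4$ the exponential rate is optimal. We deduce an analogue of Lieb's representability theorem for pair densities $P$ such that $P+s(P-\rho\otimes\rho)$ is the marginal of a symmetric $N$-point probability for some $s>0$: such a $P$ comes from an $N$-electron wave-function of finite kinetic energy if and only if $\sqrt P\in H^1$.
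\end{abstract}

\maketitle

\section{Introduction}

We study multi-marginal transport plans whose \emph{two-body} marginals are prescribed. These marginals determine the cost of every pair interaction, the Coulomb one included. Fix $N\geq3$, $d\geq1$ and $1<p<\infty$, and let $\al=\{i,j\}$ range over the pairs in $\{1,\dots,N\}$. A \emph{pair system} is a family $\PP=(P_\al)$ of probability densities on $\R^d\times\R^d$ such that the marginal $\rho_i$ of $P_\al$ in the variable $x_i$ is the same for all $\al\ni i$. We put
\[
\Pi(\PP)=\{\mu\in\mathcal P(\Rdn) : [\mu]_\al=P_\al\text{ for every }\al\},
\]
where $[\mu]_\al$ is the marginal in the variables $x_\al=(x_i,x_j)$. The system is \emph{representable} if $\Pi(\PP)\neq\emptyset$. Our notion of regularity is that of Bindini \cite{Bindini}.

\begin{mydef}
A function $f\geq0$ on $\R^m$, or the measure with density $f$, is \emph{regular} if $f^{1/p}\in W^{1,p}(\R^m)$. Its \emph{energy} is $\En(f)=\int|\nabla f^{1/p}|^p$. A pair system is regular if all the $P_\al$ are, and then $\En(\PP)=\sum_\al\En(P_\al)$.
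\end{mydef}

For one-body marginals the picture is complete. By Lieb's theorem \cite{Lieb}, a density $\rho$ comes from a wave-function of finite kinetic energy exactly when $\sqrt\rho\in H^1$. Moreover, every plan with regular one-body marginals is a weak limit of regular plans with the same one-body marginals \cite{Bindini}; see also \cite{BDP,CFK,Lewin}, where such approximations give the semiclassical limit of Density Functional Theory. We ask for the two-body counterpart of both facts.

\medskip
\textbf{Problem: }\textit{Let $\PP$ be regular and let $\mu\in\Pi(\PP)$. Does $\Pi(\PP)$ contain a regular plan? Can it be chosen close to $\mu$, or with energy controlled by $\En(\PP)$?}
\medskip

Without a further assumption the answer is negative. The standard Gaussian measure on the subspace $\{x_1+\dots+x_N=0\}$ has non-degenerate Gaussian pair marginals. Every plan with these marginals satisfies $\int|x_1+\dots+x_N|^2=0$, so it is singular (compare \cite[Remark 2.10]{GKZ}). We show that this can only happen on the boundary of the set of representable systems, in the following sense.

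\begin{mydef}
For $t\in\R$ let $\PP^t$ be the family $(1-t)P_{ij}+t\,\rho_i\otimes\rho_j$. The system $\PP$ is \emph{strictly representable} if $\PP^{-s}$ is a representable pair system for some $s>0$.
\end{mydef}

Throughout the paper $C$ and $c$ are positive constants which depend only on $N$, $d$ and $p$. Weak convergence is in duality with $C_b$.

\begin{thm}\label{thm-main}
Let $\PP$ be regular and $\mu\in\Pi(\PP)$. There are regular plans $\mu^t\in\Pi(\PP^t)$, $0<t\leq1$, such that
\[
\En(\mu^t)\leq e^{C/t}\,\En(\PP),\qquad \mu^t\rightharpoonup\mu\quad\text{as }t\to0 .
\]
\end{thm}

The theorem requires no positivity, boundedness or decay of the marginals, and it loses nothing in the exponent $p$. The size of the constant is not an artefact of the proof.

\begin{thm}\label{thm-sharp}
Let $N\geq4$. For every $0<t\leq c$ there is a symmetric plan with a smooth, compactly supported density and a regular pair system $\PP$, such that every regular $\nu\in\Pi(\PP^t)$ satisfies $\En(\nu)\geq e^{c/t}\,\En(\PP)$.
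\end{thm}

Theorem \ref{thm-main} solves the Problem for all strictly representable systems.

\begin{thm}\label{thm-density}
If $\PP$ is strictly representable, the following are equivalent:
\begin{enumerate}[(i)]
\item $\PP$ is regular;
\item $\Pi(\PP)$ contains a regular plan;
\item regular plans are weakly dense in $\Pi(\PP)$.
\end{enumerate}
In this case, if $\PP^{-s}$ is representable and $0<s\leq1$, some regular plan in $\Pi(\PP)$ has energy at most $e^{C/s}\En(\PP)$.
\end{thm}

Our main motivation is pair-density functional theory \cite{Ziesche,Ayers}. An $N$-electron wave-function is a map $\Psi\in H^1((\R^3)^N;(\C^2)^{\otimes N})$ with $\int|\Psi|^2=1$ which is antisymmetric under simultaneous permutations of positions and spins. Its pair density is $[|\Psi|^2]_{12}$. The potential energy is an explicit linear functional of the pair density, so the only unknown of the theory is
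\[
T[P]=\inf\Big\{\int|\nabla\Psi|^2 : [|\Psi|^2]_{12}=P\Big\}.
\]

\begin{thm}\label{thm-electrons}
Let $P$ be a symmetric probability density on $\R^3\times\R^3$ with marginal $\rho$. Suppose that, for some $0<s\leq1$, the function $P+s(P-\rho\otimes\rho)$ is the two-body marginal of a symmetric probability measure on $(\R^3)^N$. Then $P$ is the pair density of an $N$-electron wave-function if and only if $\sqrt P\in H^1(\R^6)$, and in this case
\begin{equation}\label{T-bounds}
\frac N2\int|\nabla\sqrt P|^2\leq T[P]\leq e^{C/s}\int|\nabla\sqrt P|^2 .
\end{equation}
For $N\geq4$ and small $s$, the best constant in the upper bound is at least $e^{c/s}$.
\end{thm}

The lower bound in \eqref{T-bounds} is the known generalized Weizs\"acker bound \cite{Ayers}, whose accuracy for atoms was tested in \cite{CA}. Representability by a probability measure, with no energy involved, was studied by Friesecke, Mendl, Pass, Cotar and Kl\"uppelberg \cite{FMPCK}. Nakata \cite{Nakata} has recently given a convergent hierarchy of relaxations for it, and points out that no kinetic energy bound follows. In Optimal Transport, $\Pi(\PP)$ is the admissible set of the multistochastic problem of Gladkov, Kolesnikov and Zimin \cite{GKZ}. They construct signed plans for every consistent system, and positive ones when the marginals are close enough to products. We are not aware of an earlier upper bound on the energy which holds up to an arbitrarily small distance from the boundary.

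Strict representability implies that $P_{ij}$ is bounded below by a positive multiple of $\rho_i\otimes\rho_j$. Theorems \ref{thm-density} and \ref{thm-electrons} therefore say nothing about pair densities with an exact hole, although Theorems \ref{thm-main} and \ref{thm-core} do apply to them. We do not determine the optimal rate for $N=3$, and we do not treat $p=1$ or marginals of order three and higher.

As in \cite{Bindini}, we first convolve $\mu$ and then repair the marginals. The repair can no longer be done one variable at a time, and a single convolution scale is not enough. In Section \ref{sec-scales} we assign a random scale to each point. In Section \ref{sec-definition} each configuration is smoothed at scales finer than those of all its points, and the resulting mass is accepted, finest scales first, until some $P_\al$ is saturated. Sections \ref{sec-marginals} and \ref{sec-regularity} show that the outcome is regular and misses only a small fraction of each $\rho_i$, \emph{at almost every point}. This pointwise control lets the term $t\rho_i\otimes\rho_j$ absorb the remainder in Section \ref{sec-exact}. The last two sections prove Theorems \ref{thm-sharp} and \ref{thm-electrons}.

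\section{Notation and preliminary results}

We write $X=(x_1,\dots,x_N)$. For a Borel function $f\geq0$, the marginals $[f]_\al$ and $[f]_i$ are defined at every point by integrating out the other variables. Norms of vectors are Euclidean, and $0\cdot\infty=0$.

By \cite[Section 2.1]{Bindini}, $f\geq0$ is regular if and only if $f\in W^{1,1}$ and $\int|\nabla f|^pf^{1-p}<\infty$, the integrand being $0$ where $f=0$. This integral equals $p^p\En(f)$. We write $\nabla\log f$ for $\nabla f/f$ on $\{f>0\}$.

\begin{lemma}\label{lem-basic}
Let $f,g$ be regular. The following functions are regular and obey the stated bounds.
\begin{enumerate}[(i)]
\item $\En(f+g)\leq\En(f)+\En(g)$, and every marginal of $f$ has energy at most $\En(f)$.
\item $\En(f\otimes g)\leq C\big(\En(f)\int g+\En(g)\int f\big)$.
\item If $f-g\geq\kappa f$ with $\kappa>0$, then $\En(f-g)\leq C\kappa^{1-p}(\En(f)+\En(g))$.
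\item An $L^1$ limit of regular functions with energy at most $E$ has energy at most $E$.
\end{enumerate}
\end{lemma}

\begin{proof}
Part (i) is H\"older's inequality applied to $\nabla f=f^{1-1/p}\cdot f^{1/p-1}\nabla f$, and (ii) is the product rule. For (iii), use $(f-g)^{1-p}\leq\kappa^{1-p}f^{1-p}$ and $g\leq f$. Part (iv) follows from weak compactness in $W^{1,p}$.
\end{proof}

Let $\eta$ be the probability density on $\R^d$ proportional to $e^{-|z|}$, and let $\eta^\eps(z)=\eps^{-d}\eta(z/\eps)$. For a probability $f$ on $(\R^d)^n$ and an integer $k\geq1$, put
\[
f_k=f*(\eta^{2^{-k}})^{\otimes n}.
\]
This operation commutes with taking marginals. The function $f_k$ is positive and bounded, and
\begin{equation}\label{harnack}
\log f_k\text{ is $2^k$-Lipschitz in each of the $n$ variables.}
\end{equation}

The next estimate is proved with Nguyen's argument \cite{Nguyen}.

\begin{lemma}\label{lem-nguyen}
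Let $f$ be a regular probability density on $(\R^d)^n$, $n\leq2$, and let $0<\delta<1$. Then
\[
\sum_k2^{pk}\int\big(|f_k-f|-\delta f\big)_+\leq C\delta^{-p}\En(f).
\]
\end{lemma}

\begin{proof}
Let $u=f^{1/p}$ and $m=nd$. We have $\sum_k2^{pk}(\eta^{2^{-k}})^{\otimes n}(z)\leq C|z|^{-m-p}$. If $|f(z')-f(z)|>\delta f(z)$, the larger of the two values exceeds $1+\delta$ times the smaller. By Jensen's inequality and symmetry, the sum is therefore at most
\[
C\iint_{\{u(z)-u(z')>c\delta u(z)\}}\frac{u(z)^p}{|z-z'|^{m+p}}\de z'\de z .
\]
Write $z'=z+r\omega$ with $|\omega|=1$, and let $U_\omega(z)=\sup_{r>0}\frac1r\int_0^r|\nabla u(z+s\omega)|\de s$. Almost everywhere in the domain of integration we have $r>c\delta u(z)/U_\omega(z)$. The integral in $r$ is thus at most $C\delta^{-p}U_\omega(z)^p$. Finally $\|U_\omega\|_p\leq C\|\nabla u\|_p$ by the one-dimensional maximal theorem.
\end{proof}

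\begin{lemma}\label{lem-hajlasz}
Let $P$ be a regular Borel density on $\R^d\times\R^d$ with first marginal $\rho$. There is a Borel function $g\colon\R^d\to[0,\infty]$ with $\int g^p\rho\leq C\En(P)$ and the following property. If $g(x),g(x')<\infty$, then $0<\rho(x)=\int P(x,y)\de y<\infty$ and
\[
\|P(x,\cdot)-P(x',\cdot)\|_1\leq|x-x'|\max\{g(x),g(x')\}\max\{\rho(x),\rho(x')\}.
\]
\end{lemma}

\begin{proof}
Let $u=P^{1/p}$, and let $\gamma$ be the Hardy--Littlewood maximal function of $x\mapsto\|\nabla_xu(x,\cdot)\|_p$. Recall from \cite{Hajlasz} that every $v\in W^{1,p}(\R^d)$ satisfies, outside a null set,
\[
|v(x)-v(x')|\leq C|x-x'|\big(\mathcal M|\nabla v|(x)+\mathcal M|\nabla v|(x')\big),
\]
where $\mathcal M$ is the maximal operator. Apply this to $v=\int u(\cdot,y)\xi(y)\de y$, for $\xi$ in a countable dense subset of the unit ball of $L^{p/(p-1)}$. Outside a null set we get $\|u(x,\cdot)-u(x',\cdot)\|_p\leq C|x-x'|(\gamma(x)+\gamma(x'))$. Since $|a^p-b^p|\leq p|a-b|(a+b)^{p-1}$, H\"older's inequality gives the claim with $g=C\gamma\rho^{-1/p}$. We set $g=\infty$ on $\{\rho=0\}$ and on the exceptional null sets.
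\end{proof}

\section{Choice of the scales}\label{sec-scales}

Sections \ref{sec-scales}--\ref{sec-regularity} are devoted to the following statement, which is the core of the paper.

\begin{thm}\label{thm-core}
Let $\PP$ be regular, let $\mu\in\Pi(\PP)$, and let $M\geq N^2$ be an integer. Put $\delta=1/M$ and $\eps=(\delta^{p+1}/\En(\PP))^{1/p}$. There is a regular function $\nu$ on $\Rdn$ such that:
\begin{enumerate}[A.]
\item $[\nu]_\al\leq P_\al$ a.e., for every $\al$;
\item $[\nu]_i\geq(1-C\delta)\rho_i$ a.e., for every $i$;
\item $\|\nu-\bar\mu\|_1\leq C\delta$, where $\bar\mu=\delta\sum_{k=1}^M\mu*(\eta^{\eps2^{-k}})^{\otimes N}$;
\item $\En(\nu)\leq e^{CM}\En(\PP)$.
\end{enumerate}
\end{thm}

After a dilation we may assume $\eps=1$, that is, $\En(\PP)=\delta^{p+1}$. We stress that the constants do not depend on $M$. Fix Borel representatives of all the densities, and define
\[
\phi_{\al,k}=\min\Big\{1,\frac{P_\al}{P_{\al,k}}\Big\},\qquad
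\phi_k^a=\prod_{\al\ni a}\phi_{\al,k},\qquad
m_k=\mu_k\prod_\al\phi_{\al,k}^2 .
\]
Since $[\mu_k]_\al=P_{\al,k}$, we have
\begin{equation}\label{dominated}
[\mu_k\phi_{\al,k}]_\al\leq P_\al .
\end{equation}
In particular $[m_k]_\al\leq P_\al$ for every $\al$, and $[\mu_k\phi^a_k]_\al\leq P_\al$ for $\al\ni a$.

\begin{lemma}\label{lem-loss}
There are functions $B_{i,k}\geq0$ such that $[m_k]_i\geq(1-C\delta)\rho_i-B_{i,k}$ everywhere and $\sum_k2^{pk}\int B_{i,k}\leq C\delta$.
\end{lemma}

\begin{proof}
Let $D_{\al,k}=(|P_{\al,k}-P_\al|-\delta P_\al)_+$, and define $D_{i,k}$ from $\rho_i$ in the same way. Then $1-\phi_{\al,k}\leq\delta+D_{\al,k}/P_{\al,k}$, so that
\[
m_k\geq(1-N^2\delta)\mu_k-2\sum_\al\mu_kD_{\al,k}/P_{\al,k}.
\]
Moreover $[\mu_k]_i\geq(1-\delta)\rho_i-D_{i,k}$. Take $B_{i,k}=D_{i,k}+2\sum_\al[\mu_kD_{\al,k}/P_{\al,k}]_i$. Its integral is $\int D_{i,k}+2\sum_\al\int D_{\al,k}$, and Lemma \ref{lem-nguyen} applies.
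\end{proof}

\subsection{A roughness function}

For an $N$-tuple $h=(h_i)$ of Borel functions $\R^d\to[0,\infty]$, put $\|h\|=\sum_i\int h_i\rho_i$. Let $g_{ij}$ be given by Lemma \ref{lem-hajlasz} for $P_{ij}$, with $x_i$ as the first variable. The tuple
\[
h_i^0=1+\sum_{j\neq i}g_{ij}^p+\frac1{\delta\rho_i}\sum_k2^{pk}B_{i,k}
\]
satisfies $\|h^0\|\leq C$. It measures how rough the data are at a point. We must enlarge it, so that a point also feels the roughness of the points with which it competes for mass. Given $h$, define
\begin{gather}
H_\al=\sum_{n\geq1}2^{p(n-M+1)}\sum_a\big[\mu_n\phi_n^a\one_{\{h_a(x_a)>2^{p(n-M-1)}\}}\big]_\al,\notag\\
Z_{\al,k}=\{H_\al>2^{pk}P_\al\},\label{Z-def}\\
\rho_i(x)(\mathcal Th)_i(x)=\sum_{j\neq i}\int P_{ij}(x,y)h_j(y)\de y+\sum_\al\sum_k2^{pk}[m_k\one_{Z_{\al,k}}]_i(x).\notag
\end{gather}
The last formula is used where $h_i^0(x)<\infty$, and $(\mathcal Th)_i(x)=0$ elsewhere.

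\begin{lemma}\label{lem-rdf}
There is $h\geq h^0$ such that $\|h\|\leq C$ and $\mathcal Th\leq Ch$ everywhere.
\end{lemma}

\begin{proof}
We use Rubio de Francia's iteration \cite{RdF}. For any $h$, inequality \eqref{dominated} and the summation of geometric series give
\[
\int H_\al\leq C\|h\|,\qquad
\sum_k2^{pk}\int m_k\one_{Z_{\al,k}}\leq\sum_k2^{pk}\int_{Z_{\al,k}}P_\al\leq C\int H_\al .
\]
Hence $\|\mathcal Th\|\leq C_1\|h\|$, with $C_1$ independent of $M$. The map $\mathcal T$ is monotone. It commutes with increasing limits, because the inequalities which define it are strict. The sequence $h^{n+1}=h^0+(2C_1)^{-1}\mathcal Th^n$ is therefore increasing, with $\|h^n\|\leq2\|h^0\|$, and its limit satisfies $h=h^0+(2C_1)^{-1}\mathcal Th$.
\end{proof}

From now on $h$ is this tuple, and $H_\al$, $Z_{\al,k}$ refer to it. Put
\[
F_{i,\ell}=\{h_i\leq2^{p\ell}\},\qquad \ell_i(x)=\inf\{\ell\in\mathbb Z:x\in F_{i,\ell}\}.
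\]
Since $h_i\geq1$, we have $F_{i,-1}=\emptyset$, $\ell_i\geq0$ and $2^{p\ell_i}\leq2^ph_i$.

\subsection{Random levels}

The level $\ell_i$ is merely measurable. We replace it by a random level whose law depends regularly on $x$. The underlying idea is that of Lipschitz truncation. Let $A=M2^M$.

\begin{lemma}\label{lem-levels}
For each $i$ there are Borel functions $w_{i,\ell}\geq0$, $\ell\geq0$, with $\sum_\ell w_{i,\ell}=1$ and $w_{i,\ell}(x)=0$ for $\ell>\ell_i(x)$, which have the following properties.
\begin{enumerate}[(i)]
\item If $h_i(x)<\infty$ and $w_{i,\ell}(x)>0$, there is $x'\in F_{i,\ell}$ such that $|x-x'|\leq\delta2^{-\ell-M}$ and $\|P_{ij}(x,\cdot)-P_{ij}(x',\cdot)\|_1\leq\delta\rho_i(x)$ for all $j\neq i$.
\item For every $J\geq1$ there are functions $w^J_{i,\ell}\geq0$ with Lipschitz $p$-th roots and sum $1$, which vanish for $\ell>\min\{J,\ell_i(x)\}$, agree with $w_{i,\ell}$ where $\ell_i\leq J$, and satisfy
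\[
\sum_\ell|\nabla(w^J_{i,\ell})^{1/p}|^p\leq CA^ph_i\quad\text{a.e.}
\]
\end{enumerate}
\end{lemma}

\begin{proof}
We drop the index $i$ from $w$, $F$, $h$ and $\rho$. Where $h=\infty$ we set $w_0=1$. Elsewhere, for indices $\geq-1$, let
\[
\beta_n=\min\{1,A2^n\operatorname{dist}(x,F_n)\},\qquad
b_j=\sum_{n\geq j}2^{-(n-j)/2}\beta_n,\qquad
S_\ell=\sum_{j\geq\ell}b_j ,
\]
with $\operatorname{dist}(x,\emptyset)=\infty$. Then
\[
\sum_{n\geq\ell}\beta_n\leq S_\ell\leq4\sum_{n\geq\ell}\beta_n .
\]
Also $S_{-1}\geq1$, and $S_\ell=0$ for $\ell\geq\ell_i(x)$. Fix $0\leq\zeta\in C_c^\infty((\frac12,1))$ with $\int\zeta^p=1$, and define
\[
w_\ell=\int_{S_\ell}^{S_{\ell-1}}\zeta^p=b_{\ell-1}\int_0^1\zeta^p(S_\ell+sb_{\ell-1})\de s .
\]
These functions have sum $1$ and vanish for $\ell>\ell_i(x)$. If $w_\ell>0$, then $S_\ell<1$ and $S_{\ell-1}>\frac12$.

(i) Let $\ell^*=\ell_i(x)$. Since $S_\ell<1$, we can choose $y_n\in F_n$ for $\ell\leq n\leq\ell^*$, with $y_{\ell^*}=x$ and $A\sum_n2^n|x-y_n|<1$. Take $x'=y_\ell$; the bound on $|x-x'|$ follows. At $y_n$ and $y_{n+1}$ we have $g_{ij}\leq2^{n+1}$, and $\sum_n2^{n+1}|y_n-y_{n+1}|\leq3/A$. With $R=\max_n\rho(y_n)$, Lemma \ref{lem-hajlasz} gives
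\[
\|P_{ij}(y_n,\cdot)-P_{ij}(x,\cdot)\|_1\leq3R/A\qquad\text{for all }n .
\]
Thus $R\leq\rho(x)+3R/A$, so $R\leq2\rho(x)$. Finally $6/A\leq\delta$.

(ii) Define $w^J_\ell$ on all of $\R^d$ by the same formulae, with $\beta_n$ replaced by $0$ for $n\geq J$. All the sums are now finite and all the functions are Lipschitz. Let $\ell^*=\min\{J,\ell_i(x)\}$. For a.e.\ $x$, both $\beta_n$ and $\nabla\beta_n$ vanish at $x$ for $n\geq\ell^*$. Since $|\nabla\beta_n|\leq A2^n$, we get
\[
|\nabla S_\ell|\leq CA2^{\ell^*},\qquad|\nabla b_{\ell-1}|\leq CA2^{\ell^*}2^{-(\ell^*-\ell)/2}\qquad(\ell\leq\ell^*).
\]
If $w_\ell^J(x)>0$, then $\sum_{n=\ell-1}^{\ell^*-1}\beta_n\geq\frac18$, and so $b_{\ell-1}\geq\frac182^{-(\ell^*-\ell)/2}$. Hence $|\nabla b_{\ell-1}|\leq CA2^{\ell^*}b_{\ell-1}$. Differentiating the second expression for $w_\ell$ and using H\"older's inequality,
\begin{align*}
|\nabla w^J_\ell|&\leq CA2^{\ell^*}\int_{S_\ell}^{S_{\ell-1}}\zeta^{p-1}(\zeta+|\zeta'|)\\
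&\leq CA2^{\ell^*}(w^J_\ell)^{1-1/p}\Big(\int_{S_\ell}^{S_{\ell-1}}(\zeta+|\zeta'|)^p\Big)^{1/p}.
\end{align*}
Therefore $(w_\ell^J)^{1/p}$ is Lipschitz. The intervals $(S_\ell,S_{\ell-1})$ are disjoint and $2^{p\ell^*}\leq2^ph$, so summing over $\ell$ gives the claim.
\end{proof}

\begin{lemma}\label{lem-good}
Suppose that $h_i(x)<\infty$ and $w_{i,\ell}(x)>0$. Then, for $j\neq i$ and $\al\not\ni i$,
\begin{gather}
[m_k]_i(x)\geq(1-C\delta)\rho_i(x)\qquad(\ell<k\leq\ell+M),\label{good1}\\
\int P_{ij}(x,y)\min\{1,\delta(\ell_j(y)-\ell)_+\}\de y\leq C\delta\rho_i(x),\label{good2}\\
\delta\sum_{k=\ell+1}^{\ell+M}[m_k\one_{Z_{\al,k}}]_i(x)\leq C\delta\rho_i(x).\label{good3}
\end{gather}
\end{lemma}

\begin{proof}
Say $i=1$, and take $x'\in F_{1,\ell}$ from Lemma \ref{lem-levels}. The three inequalities hold with $x'$ in place of $x$. Indeed, $h_1^0(x')\leq2^{p\ell}$ gives $B_{1,k}(x')\leq\delta\rho_1(x')$ for $k\geq\ell$, whence \eqref{good1}. The other two follow from $(\mathcal Th)_1(x')\leq C2^{p\ell}$, together with the inequality $(\ell_j-\ell)_+\leq2^{-p\ell}h_j$.

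To pass from $x'$ to $x$, note that $|\rho_1(x)-\rho_1(x')|\leq\delta\rho_1(x)$. Estimate \eqref{good2} then follows from Lemma \ref{lem-levels}(i). Since $Z_{\al,k}$ does not involve $x_1$, for \eqref{good1} and \eqref{good3} it suffices to prove
\begin{equation}\label{tv}
\|m_k(x,\cdot)-m_k(x',\cdot)\|_1\leq C\delta\rho_1(x)\qquad(k\leq\ell+M).
\end{equation}
Let $\tilde m$ be obtained from $m_k(x,\cdot)$ by replacing $x$ with $x'$ in $\mu_k$ and in the $P_{1j,k}$, but not in the $P_{1j}$. As $2^k|x-x'|\leq\delta$, by \eqref{harnack} this multiplies the function by a factor between $e^{-2N\delta}$ and $e^{2N\delta}$. Hence $\|\tilde m-m_k(x,\cdot)\|_1\leq C\delta\rho_1(x)$. On the other hand
\[
|\tilde m-m_k(x',\cdot)|\leq2\mu_k(x',\cdot)\sum_{j\neq1}\frac{|P_{1j}(x,x_j)-P_{1j}(x',x_j)|}{P_{1j,k}(x',x_j)},
\]
and the integral of the right-hand side is $2\sum_j\|P_{1j}(x,\cdot)-P_{1j}(x',\cdot)\|_1$. This proves \eqref{tv}.
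\end{proof}

\section{Definition of $\nu$}\label{sec-definition}

Given $X$, let $L_1,\dots,L_N$ be independent random integers, $L_i$ having the law $(w_{i,\ell}(x_i))_\ell$. Let $a^*$ be the first index at which $L_i$ is largest, and let $\Ex$ denote the expectation. Put $\tau_k(\ell)=\delta$ if $\ell<k\leq\ell+M$ and $\tau_k(\ell)=0$ otherwise, so that $\sum_k\tau_k(\ell)=1$. Define
\[
W_k(X)=\Ex\,\tau_k(L_{a^*}),\qquad W_{i,k}(x_i)=\Ex\,\tau_k(L_i),\qquad
G_k=\mu_k\,\Ex\big[\tau_k(L_{a^*})\phi_k^{a^*}\big].
\]
The function $G_k$ is the mass offered at the scale $2^{-k}$. Directly from the definitions,
\begin{gather}
W_km_k\leq G_k\prod_\al\phi_{\al,k},\qquad G_k\leq\delta\mu_k,\label{G1}\\
G_k\leq\sum_aW_{a,k}\mu_k\phi_k^a\leq\Gamma_k:=\delta\sum_a\mu_k\phi^a_k\one_{\{\ell_a(x_a)\geq k-M\}}.\label{G2}
\end{gather}
By \eqref{dominated}, $\int\sum_k\Gamma_k\leq\delta\sum_a\int(\ell_a+M)\rho_a<\infty$.

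We record the demand on the pair $\al$ by
\[
v_{\al,k}=\phi_{\al,k}[G_k]_\al\leq\delta P_\al,\qquad V_{\al,k}=\sum_{n\geq k}v_{\al,n}.
\]
Let $\psi(s)=\min\{1,(M+1-Ms)_+\}^p$. This function is non-increasing, equals $1$ for $s\leq1$ and vanishes for $s\geq1+\delta$. Finally, set
\begin{equation}\label{nu-def}
\nu=\frac1{1+\delta}\sum_kG_k\prod_\al\phi_{\al,k}\,\psi\Big(\frac{V_{\al,k}}{P_\al}\Big),
\end{equation}
where the factor with index $\al$ is $0$ if $P_\al=0$.

\begin{lemma}[Property A]\label{lem-A}
For every $\al$ we have $[\nu]_\al\leq P_\al$ a.e.
\end{lemma}

\begin{proof}
Discard the factors with index different from $\al$. Since $\psi$ is non-increasing,
\[
(1+\delta)[\nu]_\al\leq\sum_k(V_{\al,k}-V_{\al,k+1})\,\psi\Big(\frac{V_{\al,k}}{P_\al}\Big)\leq P_\al\int_0^\infty\psi\leq(1+\delta)P_\al.\qedhere
\]
\end{proof}

\section{One-body marginals of $\nu$}\label{sec-marginals}

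\begin{lemma}[Property B]
For every $i$ we have $[\nu]_i\geq(1-C\delta)\rho_i$ a.e.
\end{lemma}

\begin{proof}
Say $i=1$, and fix $x$ with $h_1(x)<\infty$. This covers $\rho_1$-almost every point.

\emph{Step 1: the other particles rarely shift the scale by much.} For $j\neq1$ let
\[
\Delta_{j,k}(x_1,x_j)=\Ex\big[|\tau_k(L_j)-\tau_k(L_1)|\,\one_{\{L_j>L_1\}}\big].
\]
If $a^*=j\neq1$, then $L_j>L_1$ and $\phi_k^j\leq\phi_{1j,k}$. Hence
\begin{equation}\label{compare}
|W_k-W_{1,k}|\leq\sum_{j\neq1}\Delta_{j,k},\qquad
G_k\leq W_{1,k}\mu_k+\sum_{j\neq1}\Delta_{j,k}\mu_k\phi_{1j,k}.
\end{equation}
Moreover $\sum_k\Delta_{j,k}=2\,\Ex\min\{1,\delta(L_j-L_1)_+\}$, and $L_j\leq\ell_j(x_j)$. By \eqref{dominated} and \eqref{good2},
\begin{equation}\label{R-bound}
R(x):=\sum_{j\neq1}\sum_k[\Delta_{j,k}\mu_k\phi_{1j,k}]_1(x)\leq C\delta\rho_1(x).
\end{equation}

\emph{Step 2: saturation at scale $k$ occurs only inside $Z_{\al,k}$.} The condition $\ell_a\geq n-M$ means $h_a>2^{p(n-M-1)}$. So \eqref{Z-def} and \eqref{G2} give $\delta H_\al\geq\sum_n2^{p(n-M+1)}v_{\al,n}$. If $V_{\al,k}>P_\al$, then
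\[
\delta H_\al\geq2^{pk}V_{\al,k+M-1}\geq2^{pk}\big(V_{\al,k}-(M-1)\delta P_\al\big)>2^{pk}\delta P_\al .
\]
Thus $\{V_{\al,k}>P_\al\}\subseteq Z_{\al,k}$. Using this for $\al\not\ni1$, together with \eqref{G1}, we obtain
\begin{align*}
(1+\delta)\nu\geq{}&\sum_kW_{1,k}m_k\Big(1-\sum_{\al\not\ni1}\one_{Z_{\al,k}}\Big)-\sum_k|W_k-W_{1,k}|m_k\\
&-\sum_{\al\ni1}\sum_kG_k\phi_{\al,k}\one_{\{V_{\al,k}>P_\al\}}.
\end{align*}
Take the first marginal at $x$. Since $W_{1,k}=\sum_\ell w_{1,\ell}\tau_k(\ell)$, the first sum contributes at least $(1-C\delta)\rho_1(x)$, by \eqref{good1} and \eqref{good3}. The second sum contributes at most $R(x)$, by \eqref{compare}.

\emph{Step 3: the pairs containing $1$.} Let $\al=\{1,j\}$. The sequence $V_{\al,k}$ decreases in $k$ by steps of size at most $\delta P_\al$. Therefore
\[
\sum_kv_{\al,k}\one_{\{V_{\al,k}>P_\al\}}\leq(V_{\al,1}-P_\al)_++\delta P_\al .
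\]
By \eqref{compare}, \eqref{dominated} and $\sum_kW_{1,k}=1$,
\[
V_{\al,1}\leq P_\al+\sum_{j'\neq1}\sum_k[\Delta_{j',k}\mu_k\phi_{1j',k}]_\al .
\]
Integrating in $x_j$, we see that $\al$ contributes at most $R(x)+\delta\rho_1(x)$ to the third sum. We conclude by \eqref{R-bound}.
\end{proof}

\begin{lemma}[Property C]
We have $\|\nu-\bar\mu\|_1\leq C\delta$.
\end{lemma}

\begin{proof}
By \eqref{G1}, $\nu\leq\bar\mu+\sum_{k>M}G_k$. Since $\sum_{k>M}\tau_k(\ell)\leq\delta\ell$, inequality \eqref{G2} gives
\[
\int\sum_{k>M}G_k\leq\delta\sum_a\int\ell_a\rho_a\leq C\delta .
\]
Hence $\int(\nu-\bar\mu)_+\leq C\delta$. Moreover $\int\bar\mu=1$, and $\int\nu\geq1-C\delta$ by Property B.
\end{proof}

\section{Regularity of $\nu$}\label{sec-regularity}

Repeat the construction of Section \ref{sec-definition} with $w^J$ in place of $w$, and mark the resulting objects with a superscript $J$. Inequalities \eqref{G1}, \eqref{G2} and Lemma \ref{lem-A} remain valid, with the same $\Gamma_k$.

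For a.e.\ $X$ one of two cases occurs. Either some $\rho_i(x_i)$ vanishes, and then $G_k^J=G_k=0$. Or all the $h_i(x_i)$ are finite, and then $G^J_k=G_k$ for large $J$. By dominated convergence, $V^J_{\al,k}\to V_{\al,k}$ a.e.\ and $\nu^J\to\nu$ in $L^1$. In view of Lemma \ref{lem-basic}(iv), it is enough to bound $\En(\nu^J)$ uniformly in $J$. We drop the superscript for the rest of this section. All sums over levels and scales are now finite.

\begin{lemma}\label{lem-G}
The functions $G_k$ are regular, and $\sum_k\big(\En(G_k)+2^{pk}\int G_k\big)\leq CA^p$.
\end{lemma}

\begin{proof}
Expanding the expectation, $G_k$ is a sum over $(n_1,\dots,n_N)$ of terms
\[
\tau_k(n_a)\,\mu_k\phi_k^a\prod_iw_{i,n_i}(x_i),
\]
where $a$ is the first index at which $n_i$ is largest. The $p$-th root of each factor is bounded and lies in $W^{1,p}_{\rm loc}$. By \eqref{harnack},
\begin{equation}\label{grad-phi}
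|\nabla\log\mu_k|\leq C2^k,\qquad|\nabla\log\phi_{\al,k}|\leq C2^k+|\nabla\log P_\al| .
\end{equation}
We use Lemma \ref{lem-basic}(i), and then let $a$ run over all the indices. The quantity to be estimated is at most
\[
C\sum_a\sum_k\int\mu_k\phi_k^a\;\Ex\Big[\tau_k(L_a)\Big(2^{pk}+\sum_{\al\ni a}|\nabla\log P_\al|^p+\sum_i|\nabla\log w_{i,L_i}(x_i)|^p\Big)\Big].
\]
Each term inside the expectation depends only on $x_a$ and at most one other variable. By \eqref{dominated}, we may thus replace $\mu_k\phi_k^a$ with the corresponding $P_\al$, which does not depend on $k$. Now sum over $k$, using $\sum_k\tau_k(L_a)=1$ and the fact that $k\leq\ell_a(x_a)+M$ when $\tau_k(L_a)\neq0$. The three terms contribute at most $C2^{pM}\|h\|$, $C\En(\PP)$ and, by Lemma \ref{lem-levels}(ii), $CA^p\|h\|$.
\end{proof}

\begin{lemma}[Property D]
The function $\nu$ is regular and $\En(\nu)\leq e^{CM}\En(\PP)$.
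\end{lemma}

\begin{proof}
For each $\al$ let
\[
K_\al=\sum_n[G_n]_\al\big(|\nabla\log[G_n]_\al|^p+2^{pn}\big).
\]
Then $\int K_\al\leq CA^p$ by Lemmas \ref{lem-basic}(i) and \ref{lem-G}. By \eqref{grad-phi} and $v_{\al,n}\leq\delta P_\al$, the functions $v_{\al,n}$ and $V_{\al,k}$ are regular. H\"older's inequality gives
\[
|\nabla V_{\al,k}|\leq V_{\al,k}|\nabla\log P_\al|+CV_{\al,k}^{1-1/p}K_\al^{1/p}.
\]
Consequently
\begin{equation}\label{grad-V}
\Big|\nabla\frac{V_{\al,k}}{P_\al}\Big|^p\leq C\Big(|\nabla\log P_\al|^p+\frac{K_\al}{P_\al}\Big)\qquad\text{on }\{V_{\al,k}<2P_\al\}.
\end{equation}

Let $\theta_{\al,k}=\big(\phi_{\al,k}\psi(V_{\al,k}/P_\al)\big)^{1/p}\in[0,1]$. It is a Lipschitz function of $(P_\al^{1/p},V_{\al,k}^{1/p})$ divided by $\max\{P_\al,P_{\al,k}\}^{1/p}$, so it belongs to $W^{1,p}_{\rm loc}$. Since $\psi^{1/p}$ is $M$-Lipschitz,
\[
|\nabla\theta_{\al,k}|\leq C\theta_{\al,k}\big(2^k+|\nabla\log P_\al|\big)+M\phi_{\al,k}^{1/p}\Big|\nabla\frac{V_{\al,k}}{P_\al}\Big|\one_{\{V_{\al,k}<2P_\al\}}.
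\]
Apply the product rule to $G_k^{1/p}\prod_\al\theta_{\al,k}$ and sum over $k$. We get
\begin{align*}
\En(\nu)\leq{}&C\sum_k\Big(\En(G_k)+2^{pk}\int G_k\Big)+C\sum_\al\int[\nu]_\al|\nabla\log P_\al|^p\\
&+CM^p\sum_\al\sum_k\int_{\{V_{\al,k}<2P_\al\}}v_{\al,k}\Big|\nabla\frac{V_{\al,k}}{P_\al}\Big|^p .
\end{align*}
The first line is at most $CA^p$, by Lemmas \ref{lem-G} and \ref{lem-A}. In the second line we use \eqref{grad-V}, whose right-hand side does not depend on $k$, and the inequality $\sum_kv_{\al,k}\one_{\{V_{\al,k}<2P_\al\}}\leq2P_\al$. Altogether $\En(\nu)\leq CM^pA^p$. Since $A=M2^M$ and $\En(\PP)=M^{-p-1}$, the claim follows.
\end{proof}

This completes the proof of Theorem \ref{thm-core}.

\section{Recovery of the pair marginals}\label{sec-exact}

\begin{proof}[Proof of Theorem \ref{thm-main}]
Let $C_0$ be the constant in Property B. Apply Theorem \ref{thm-core} with $M=\lceil2N^2(C_0+1)/t\rceil$, and put
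\[
\nu'=(1-\delta)\nu,\qquad R_\al=P_\al-[\nu']_\al,\qquad r_i=\rho_i-[\nu']_i,\qquad r=1-\int\nu' .
\]
Then $R_\al\geq\delta P_\al$ and $\delta\rho_i\leq r_i\leq(C_0+1)\delta\rho_i$. The marginals of $R_{ij}$ are $r_i$ and $r_j$, and $\int r_i=r$.

We extend the $R_\al$ to a signed function of $X$ by inclusion--exclusion; such extensions appear in \cite[Section 3.2]{GKZ}. Let $\rho^\otimes=\prod_k\rho_k$ and
\[
E_2=\sum_\al R_\al\prod_{k\notin\al}\rho_k,\qquad E_1=\sum_ir_i\prod_{k\neq i}\rho_k .
\]
With $\sigma=r_i\otimes\rho_j+\rho_i\otimes r_j$, we have
\begin{align*}
[E_2]_{ij}&=R_{ij}+(N-2)\sigma+\tbinom{N-2}2r\,\rho_i\otimes\rho_j,\\
[E_1]_{ij}&=\sigma+(N-2)r\,\rho_i\otimes\rho_j .
\end{align*}
Since $\binom{N-2}2+\binom{N-1}2=(N-2)^2$, the function $E_2-(N-2)E_1+\binom{N-1}2r\rho^\otimes$ has pair marginals $R_\al$. Hence
\[
\mu^t=(1-t)(\nu'+E_2)+\Big\{\Big(t+(1-t)\tbinom{N-1}2r\Big)\rho^\otimes-(1-t)(N-2)E_1\Big\}
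\]
has pair marginals $\PP^t$.

By the choice of $M$ we have $(N-2)E_1\leq\frac t2\rho^\otimes$. The negative term in the braces is therefore at most half of the positive one, and $\mu^t\geq0$. Apply Lemma \ref{lem-basic}(iii) to $R_\al$ and $r_i$ with $\kappa=\delta$, and to the braces with $\kappa=\frac12$. Together with parts (i) and (ii), it shows that $\mu^t$ is regular and
\[
\En(\mu^t)\leq C\delta^{1-p}\big(\En(\PP)+\En(\nu)\big)\leq e^{C/t}\En(\PP).
\]
Finally $\|\mu^t-\bar\mu\|_1\leq Ct$ by Property C. As $t\to0$ we have $\eps\to0$, so $\bar\mu\rightharpoonup\mu$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm-density}]
Representable systems form a convex set, so we may assume that $\PP^{-s}$ is representable with $s\leq1$. The set $\Pi(\PP)$ is not empty, so (iii) implies (ii). By Lemma \ref{lem-basic}(i), (ii) implies (i).

Assume (i). The system $\mathbf Q=\PP^{-s/2}=\frac12(\PP+\PP^{-s})$ is representable, and $Q_\al\geq P_\al/2$. By Lemma \ref{lem-basic}(iii) it is regular, with $\En(\mathbf Q)\leq C\En(\PP)$. We have $\PP=\mathbf Q^{s/(2+s)}$, so Theorem \ref{thm-main} gives a regular plan in $\Pi(\PP)$ with the stated energy bound.

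In the same way we find a regular $\gamma\in\Pi(\PP^{-s/4})$. Given $\mu\in\Pi(\PP)$, take $\mu^t$ from Theorem \ref{thm-main}. The plans $(s\mu^t+4t\gamma)/(s+4t)$ are regular, belong to $\Pi(\PP)$ and converge weakly to $\mu$. This proves (iii).
\end{proof}

\section{Optimality of the exponential rate}

We build a plan which oscillates everywhere, while its pair marginals oscillate only on an exponentially small part of their mass. We then show that every competitor must reproduce the hidden oscillation.

\begin{proof}[Proof of Theorem \ref{thm-sharp}]
\emph{The graph.} Let $q=N-2\geq2$ and $n\geq1$. Take $N-1$ copies of the rooted tree of depth $n$ in which every non-leaf has $q$ children, and identify corresponding leaves. Attach to each root a pendant edge, that is, an edge with only one endpoint. Every node now belongs to exactly $N-1$ edges, and the number $\Lambda$ of nodes satisfies $q^n\leq\Lambda\leq Nq^n$.

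Give a node $u$ of depth $j$ the sign $s_u=(-1)^j$. Adjacent nodes have opposite signs, so there are no triangles, and there are no multiple edges either. Give the weight $f_v=(-1/q)^j$ to an edge $v$ between depths $j-1$ and $j$, and the weight $1$ to the pendant edges. Then
\begin{equation}\label{flow}
\sum_v|f_v|=(N-1)(n+1),\qquad
\sum_{v\ni u}f_v=\begin{cases}(N-1)(-1/q)^n&\text{if $u$ is a leaf,}\\0&\text{otherwise.}\end{cases}
\end{equation}

\emph{The plan.} Choose disjoint closed unit balls $D_*$, centred at $0$, and $D_v$, one for each edge. Let $b$ be the probability density on $D_*$ proportional to $\exp(-1/(1-|x|^2))$, and let $b_v$ be its translate to $D_v$. Let $\omega(x)=\sin(\lambda x\cdot e_1)\one_{D_*}(x)$, where $\lambda$ is so large that $\lambda^p\geq\Lambda$ and $\int b\omega^2\geq\frac13$. Note that $\int b\omega=0$. Define $\mu$ as the symmetrization of
\[
\frac1\Lambda\sum_u\;b\Big(1+\frac{s_u}2\omega\Big)\otimes\bigotimes_{v\ni u}b_v .
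\]
On $D_*\times D_v$ the oscillations coming from the two endpoints of $v$ cancel in the pair marginal. They survive only for the $N-1$ pendant edges. Hence $\En(\PP)\leq C(1+\lambda^p/\Lambda)\leq C\lambda^p/\Lambda$. The one-body marginal $\rho$ satisfies $\rho(D_v)\leq2/\Lambda$.

Let $\nu\in\Pi(\PP^t)$ be regular, with $t\leq\frac12$. Almost surely under $\nu$, each particle lies in one of the balls. If $F$ is a sum of bounded one-body and two-body functions, then
\begin{equation}\label{test}
\int F\de\nu=(1-t)\int F\de\mu+t\int F\de\rho^{\otimes N}.
\end{equation}

\emph{Competitors use almost the same configurations.} Let $n_v(X)$ and $n_*(X)$ count the particles in $D_v$ and $D_*$. Let $\mathcal G$ be the set of configurations which, for some node $u$, have one particle in $D_*$ and one in each $D_v$ with $v\ni u$. We claim that
\begin{equation}\label{bad}
\nu(\{n_v\geq1\}\setminus\mathcal G)\leq Ct/\Lambda\qquad\text{for every }v.
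\end{equation}
Say that two edges are \emph{incompatible} if they coincide or have no common node. Let $\mathcal A_v$ be the event that two different particles lie in the balls of incompatible edges, one of which is $v$ or shares a node with $v$. Applying \eqref{test} to the number of such pairs of particles gives $\nu(\mathcal A_v)\leq Ct/\Lambda$.

On $\{n_v\geq1\}\setminus\mathcal A_v$, the occupied edges are singly occupied and pairwise adjacent. As there are no triangles, they have a common node. Thus $n_*\geq1$ there, with equality only on $\mathcal G$. The function $n_v(n_*-1)$ vanishes $\mu$-a.e., so by \eqref{test} its $\nu$-integral is at most $Ct/\Lambda$. It is non-negative outside $\mathcal A_v$, and at least $1$ on $\{n_v\geq1\}\setminus(\mathcal A_v\cup\mathcal G)$. This proves \eqref{bad}.

\emph{Competitors oscillate.} Let $F(X)=\sum_i\omega(x_i)\sum_vf_vn_v(X)$. By \eqref{flow},
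\[
\int F\de\mu=\frac{N-1}{2\Lambda}\int b\omega^2\geq\frac1{2\Lambda},\qquad
\int|F|\de\rho^{\otimes N}\leq\frac{C(n+1)}\Lambda .
\]
By \eqref{bad}, $\int_{\mathcal G^c}|F|\de\nu\leq Ct(n+1)/\Lambda$.

The set $\mathcal G$ is a disjoint union of products of balls. On each of them $F$ equals $\omega(x_i)$, for some $i$, times a constant of modulus at most $(N-1)q^{-n}\leq C/\Lambda$. The restriction of $\nu$ to each product, extended by zero, belongs to $W^{1,1}$. An integration by parts yields
\[
\Big|\int_{\mathcal G}F\de\nu\Big|\leq\frac C{\lambda\Lambda}\|\nabla\nu\|_1\leq\frac C{\lambda\Lambda}\En(\nu)^{1/p}.
\]
Inserting these bounds in \eqref{test}, we find
\[
\tfrac14\leq C_2t(n+1)+C\lambda^{-1}\En(\nu)^{1/p},
\]
with $C_2$ independent of $n$, $\lambda$ and $t$. For small $t$ choose $n+1=\lfloor1/(8C_2t)\rfloor$. Then $\En(\nu)\geq c\lambda^p\geq c\Lambda\,\En(\PP)\geq c2^n\En(\PP)$, and the theorem follows.
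\end{proof}

\section{Pair densities of electrons}

Here $d=3$ and $p=2$. It remains to turn a regular symmetric plan into an antisymmetric wave-function with the same density. We multiply its square root by a position-dependent spin state, a device which recalls the construction of Berry and Robbins \cite{BR}. The following auxiliary lemma is an exercise in general position.

Let $\mathcal H=(\C^2)^{\otimes N}$. For a permutation $\pi$, let $U_\pi$ be the corresponding permutation of the factors multiplied by the sign of $\pi$. Let $\Omega\subset(\R^3)^N$ be the set of configurations of distinct points.

\begin{lemma}\label{lem-spin}
There is a smooth map $\chi\colon\Omega\to\mathcal H$ such that $|\chi|=1$, $\chi(\pi X)=U_\pi\chi(X)$ for all $\pi$, and $|\nabla\chi(X)|\leq C\sum_{i<j}|x_i-x_j|^{-1}$.
\end{lemma}

\begin{proof}
Let $Y(X)=\big((x_i-x_j)/|x_i-x_j|\big)_{i\neq j}\in(\R^3)^{N(N-1)}$, and let $K$ be the closure of $Y(\Omega)$. It is a compact semialgebraic set of dimension at most $3N$, hence a finite union of smooth manifolds of dimension at most $3N$ \cite[Chapters 2 and 9]{BCR}.

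Permutations act freely on $K$. Indeed, given $y\in K$, choose $\xi\in\R^3$ with $\xi\cdot y_{ij}\neq0$ for all $i\neq j$. The relation $\xi\cdot y_{ij}>0$ is a strict total order on the indices, because it is one at nearby points of $Y(\Omega)$. Only the identity preserves this order.

Given $y\in K$ and $z\in\mathcal H$, let $\theta$ be a smooth function equal to $1$ at $y$ and to $0$ on the rest of its orbit. The smooth equivariant map $\sum_\pi\theta(\pi^{-1}\cdot)U_\pi z$ takes the value $z$ at $y$. By compactness, there is a finite-dimensional real space $\mathcal F$ of smooth equivariant maps such that evaluation at each point of $K$ maps $\mathcal F$ onto $\mathcal H$.

Since $3N<2^{N+1}=\dim_\R\mathcal H$, the set $\{(\Phi,y)\in\mathcal F\times K:\Phi(y)=0\}$ is a finite union of manifolds of dimension less than $\dim\mathcal F$. Its projection cannot cover $\mathcal F$, so some $\Phi\in\mathcal F$ has no zero on $K$. Take $\chi=(\Phi\circ Y)/|\Phi\circ Y|$.
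\end{proof}

\begin{proof}[Proof of Theorem \ref{thm-electrons}]
Suppose that $\Psi$ has pair density $P$. Then $|\Psi|\in H^1$, and H\"older's inequality as in Lemma \ref{lem-basic}(i) gives $\sqrt P\in H^1$ and
\[
\int|\nabla\Psi|^2\geq\frac N2\int\big|\nabla_{(x_1,x_2)}|\Psi|\big|^2\geq\frac N2\int|\nabla\sqrt P|^2 .
\]

Conversely, let $\sqrt P\in H^1$. Theorem \ref{thm-density} gives a regular plan $\nu$ whose pair marginals all equal $P$, with $\En(\nu)\leq e^{C/s}\En(P)$. By Lemma \ref{lem-basic}(i) we may take $\nu$ symmetric. Put $\Psi=\sqrt\nu\,\chi$. This map is antisymmetric and $|\Psi|^2=\nu$. Almost every line parallel to a coordinate axis lies in $\Omega$, so the product rule applies along such lines. Hardy's inequality $\int\nu|x_i-x_j|^{-2}\leq4\En(\nu)$ then shows that $\Psi\in H^1$ and $\int|\nabla\Psi|^2\leq C\En(\nu)$. This proves \eqref{T-bounds}.

For the last assertion, take $\PP$ from Theorem \ref{thm-sharp} with $t=s/(1+s)$, and let $P$ be the common density of the system $\PP^t$. Since $(\PP^t)^{-s}=\PP$, it satisfies the hypothesis of the theorem, and $\En(P)\leq C\En(\PP)$. Every $\Psi$ with pair density $P$ has $\int|\nabla\Psi|^2\geq\En(|\Psi|^2)\geq e^{c/t}\En(\PP)$.
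\end{proof}

\end{document}
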